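\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}

\def\mC{\mathbb{C}}
\def\mZ{\mathbb{Z}}
\def\mU{\mathbb{U}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\sE{\mathsf{E}}
\def\sW{\mathsf{W}}
\def\sN{\mathsf{N}}
\def\sS{\mathsf{S}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\diag}{diag}

\title{\bf Rational Response of Physically Realizable Planar Quantum Networks
with Nondegenerate Links, and Its Failure in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies infinite translation invariant networks of linear quantum
stochastic systems which are linked to their nearest neighbours by boson fields.
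Physical realizability, in the sense of Vladimirov and Petersen, requires the
output of each system to commute with the dynamic variables of the same system.
We ask what this single-site requirement implies for the transfer functions
between different sites. The links are assumed to be nondegenerate: their
commutation matrix is nonsingular and their input matrix has full column rank.
On the two-dimensional lattice, we prove that all site-to-site transfer functions
are then rational, whatever the size of the building block. Moreover, at large
complex frequencies, no irreducible component of the dispersion curve is
invariant under reversal of the wave vector. Rationality follows from a general
result for planar nearest neighbour networks: if the transfer function from the
outgoing to the incoming links of one site is algebraic, then it generates a
field which contains all the others. In three dimensions, we construct a stable
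physically realizable network with nondegenerate links and a transcendental
transfer function. A planar example shows that the rank condition cannot be
omitted.
\end{abstract}

\section{Introduction}

An infinite array of identical linear systems usually responds in a way which no
finite linear system can reproduce. The transfer function between two sites of a
harmonic chain involves a square root, and that of a square lattice involves
elliptic integrals. The rationality of the building blocks is lost in the
summation over the infinitely many paths between the sites.

In quantum arrays, such as field-coupled optical cavities, the dynamics must also
preserve canonical commutation relations (CCRs). For linear quantum stochastic
differential equations (QSDEs) \cite{HP}, this leads to physical realizability
(PR) conditions \cite{JNP}. Vladimirov and Petersen \cite{VP14} formulated such
conditions for periodic fragments of a lattice whose blocks pass their output
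fields to their nearest neighbours; see also \cite{SVP}. One of their
requirements is a non-demolition property: the output of a block commutes with
the dynamic variables \emph{of that block}.

The restriction to a single block matters. These outputs circulate inside the
network, and in-loop fields need not have the commutation properties of free
fields \cite{W}. The later theory for infinite lattices \cite{VP22} imposes
non-demolition between all pairs of sites, but for outputs which leave the
network. For internal links with a nonsingular commutation matrix, that condition
would exclude any coupling through the links (see Section~\ref{sec:PR}). The
single-site condition does allow signals to propagate, and its effect on their
propagation does not appear to have been studied.

The present paper addresses this question on the infinite lattice $\mZ^d$. For
nondegenerate links, defined in (\ref{nondeg}) below, non-demolition means that
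there is no echo: the paths which return to their starting site have total weight
zero. Our main result is that, for $d\leqslant 2$, the absence of an echo makes
\emph{every} site-to-site transfer function rational. Thus, when driven and
observed at finitely many sites, the network acts as a finite-dimensional system.
This is so even though a planar network without echo can contain feedback loops
which cancel only by interference. We also show that its dispersion is
necessarily nonreciprocal. For $d\geqslant 3$, the same hypotheses allow
transcendental transfer functions.

The closest mathematical result is the theorem of Duistermaat and van der Kallen
\cite{DK}. If all positive powers of a scalar Laurent polynomial $f$ have zero
constant term, then its exponents lie in an open half-space, and hence every
Fourier coefficient of $(1-\tau f)^{-1}$ is a polynomial in $\tau$. This holds in
any number of variables. Analogues have been studied for group algebras \cite{ZW}
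and shown to fail for nonabelian compact connected Lie groups \cite{L}. The
absence of an echo is a matrix counterpart of this hypothesis. Our examples show
that both conclusions fail for it in two variables. Theorems~\ref{th:plane} and
\ref{th:wind} provide their replacements.

The method is related to the moment problems of \cite{PRY,GP}, where Cauchy type
integrals of algebraic functions are studied through their jumps, and to the
Wermer and Harvey--Lawson criterion, recalled in \cite{PRY}, by which a cycle
with vanishing moments bounds an analytic chain. Here a \emph{single} matrix
moment forces all the others to vanish. The reason is that our Cauchy integral
commutes with its own jumps, which are integer combinations of projections.
Exponentiation therefore removes the jumps, as it does for scalar integrals in
the classical proof of Abel's theorem.

Sections~\ref{sec:model} and \ref{sec:fourier} specify the network and its
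transfer functions. Section~\ref{sec:PR} relates PR to the absence of an echo.
Section~\ref{sec:pencil} proves the vanishing theorem for moments, which is
applied to planar networks in Section~\ref{sec:plane}. Section~\ref{sec:examples}
gives planar examples, and Section~\ref{sec:3d} treats three dimensions.

\section{Lattice of linear quantum stochastic systems}\label{sec:model}

We use the model of \cite{VP14}, without boundary conditions. Each site
$k\in\mZ^d$ carries a vector $x_k$ of $n$ self-adjoint dynamic variables, an
input $u_k$ and an output $y_k$ of dimension $m$, and an external quantum Wiener
process $w_k$. They satisfy
\begin{equation}\label{QSDE}
  \rd x_k = Ax_k\rd t+B\rd w_k+E\rd u_k,
  \qquad
  \rd y_k = Cx_k\rd t+D\rd w_k,
\end{equation}
with real matrices $A,B,C,D,E$. Also,
$[\rd w_j,\rd w_k^{\rT}]=2i\delta_{jk}J\rd t$, where $J$ is real and
antisymmetric. The $m$ entries of the input and output are called channels. Each
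channel $a$ has a direction $v_a$, which is one of the $2d$ unit vectors of the
lattice, and the blocks are connected by
\begin{equation}\label{connect}
  (u_k)_a=(y_{k-v_a})_a,\qquad a=1,\ldots,m.
\end{equation}
Initially, $[x_j,x_k^{\rT}]=2i\delta_{jk}\Theta$ for a real antisymmetric matrix
$\Theta$, and $[x_j,y_k^{\rT}]=0$ for all $j,k$. We call the network \emph{PR} if
it preserves the CCRs considered in \cite{VP14}, that is,
\begin{equation}\label{CCR}
  [x_j(t),x_k(t)^{\rT}]=2i\delta_{jk}\Theta,
  \qquad
  [x_k(t),y_k(t)^{\rT}]=0,
  \qquad j,k\in\mZ^d,\ t\geqslant 0.
\end{equation}
The commutation matrix of the link fields is $\Gamma:=DJD^{\rT}$. The links are
called \emph{nondegenerate} if
\begin{equation}\label{nondeg}
  \det\Gamma\ne0,\qquad \ker E=\{0\}.
\end{equation}
The first condition says that the links carry no classical signal. The second
says that every nonzero combination of the inputs acts on the block.

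\section{Spatial Fourier transforms and transfer functions}\label{sec:fourier}

Let $\mU$ be the unit circle, let $\langle\cdot\rangle$ denote the average over
$z\in\mU^d$, and write $z^k:=z_1^{k_1}\cdots z_d^{k_d}$. Under the transform
$\sum_k z^{-k}x_k$, the rule (\ref{connect}) becomes multiplication by
$K_z:=\diag(z^{-v_a})$. After elimination of $u_k$, the first QSDE in
(\ref{QSDE}) has bounded block Toeplitz coefficients with the symbols
\[
  \cA_z:=A+EK_zC,\qquad \cB_z:=B+EK_zD.
\]
The transfer function of one block from $u$ to $y$ is $G(s):=C(sI-A)^{-1}E$.
Since $G(s)=O(1/s)$, the matrices
\begin{equation}\label{R}
  R(s,z):=(K_z^{-1}-G(s))^{-1},
  \qquad
  R_k(s):=\langle z^kR(s,z)\rangle,\quad k\in\mZ^d,
\end{equation}
are well defined for large $|s|$. The \emph{site-to-site transfer function} $R_k$
maps a signal added to the outgoing links of site $0$ to the resulting input at
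site $k$. We call $R_0$ the \emph{echo}. The matrix inversion lemma gives
\begin{align}
\label{inv1}
  (sI-\cA_z)^{-1}EK_z&=(sI-A)^{-1}ER,\\
\label{inv2}
  (sI-\cA_z)^{-1}&=(sI-A)^{-1}+(sI-A)^{-1}ERC(sI-A)^{-1},
\end{align}
so that the functions $R_k$ determine the whole linear response of the network.

The expansion $R=K_z+K_zGK_z+\cdots$ has the following interpretation. A
\emph{walk} is a sequence of channels $a_1,\ldots,a_p$, with $p\geqslant1$. Its
displacement is $v_{a_1}+\cdots+v_{a_p}$, and its weight is the product of the
weights $G_{ba}$ of its $p-1$ transitions $a\to b$. Then $(R_k)_{ba}$ is the
total weight of the walks with displacement $k$ which begin with $a$ and end with
$b$. The echo is the contribution of closed walks, whose displacement is zero.

\section{Physical realizability conditions}\label{sec:PR}

The following theorem carries the commutator calculation from the proof of
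\cite[Theorem~1]{VP14} over to the infinite lattice and expresses its outcome in
terms of the echo.

\begin{thm}\label{th:PR}
The network is PR if and only if
\begin{align}
\label{PR1}
  \cA_z\Theta+\Theta\cA_z^*+\cB_zJ\cB_z^*&=0,\qquad z\in\mU^d,\\
\label{PR2}
  \Theta C^{\rT}+BJD^{\rT}&=0,\\
\label{PR3}
  ER_0(s)\Gamma&=0\qquad\text{for all large }|s|.
\end{align}
For nondegenerate links, (\ref{PR3}) means that $R_0=0$.
\end{thm}

\begin{proof}
Adapted processes commute with the forward increments of $w$. The quantum Ito
formula therefore gives
$[x_j,x_k^{\rT}]=2i\langle z^{j-k}\Theta_z\rangle$ and
$[x_j,y_k^{\rT}]=2i\langle z^{j-k}Q_z\rangle$, where
\[
  \dot\Theta_z=\cA_z\Theta_z+\Theta_z\cA_z^*+\cB_zJ\cB_z^*,
  \qquad
  \dot Q_z=\cA_zQ_z+\Theta_zC^{\rT}+\cB_zJD^{\rT},
\]
with $\Theta_z(0)=\Theta$ and $Q_z(0)=0$. Hence the first relation in (\ref{CCR})
is equivalent to (\ref{PR1}). When it holds,
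\[
  \dot Q_z(t)=\exp(t\cA_z)(\Theta C^{\rT}+BJD^{\rT}+EK_z\Gamma),
\]
and the second relation in (\ref{CCR}) says that $\langle\dot Q_z(t)\rangle=0$
for all $t$. At $t=0$ this is (\ref{PR2}), because $\langle K_z\rangle=0$. Given
(\ref{PR2}), the Laplace transform of $\langle\dot Q_z\rangle$ is
$(sI-A)^{-1}ER_0\Gamma$ by (\ref{inv1}).
\end{proof}

Commutativity of $x_j$ with $y_k$ for all $j,k$ would require $Q_z=0$ and hence
$EK_z\Gamma=0$. For a nonsingular $\Gamma$, this leaves only $E=0$. In contrast,
(\ref{PR3}) has many solutions. The next lemma turns them into PR networks by
adding quantum noise, a device taken from \cite{JNP}.

\begin{lem}\label{lem:real}
Suppose that directions of channels and real matrices $A_0,E_0,C_0$ are given,
and that $g(s):=C_0(sI-A_0)^{-1}E_0$ satisfies
$E_0\langle(K_z^{-1}-g(s))^{-1}\rangle=0$. Then, with every channel doubled,
there is a PR network with nonsingular $\Theta$ and $\Gamma$ for which
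$A=A_0\otimes I_2$, $E=E_0\otimes I_2$ and $C=C_0\otimes I_2$.
\end{lem}

\begin{proof}
Let $\Theta$ and $\Gamma$ be the matrices
$I\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ of orders
$n$ and $m$. Put $J:=\diag(\Gamma,\Theta)$, $D:=[\,I\ \ 0\,]$ and
$B:=[\,\Theta C^{\rT}\Gamma\ \ B_1\,]$. Then $DJD^{\rT}=\Gamma$, and
(\ref{PR2}), (\ref{PR3}) hold. Since $K_z$ commutes with $\Gamma$, the left-hand
side of (\ref{PR1}) reduces to
$A\Theta+\Theta A^{\rT}+BJB^{\rT}+E\Gamma E^{\rT}$. This is a fixed real
antisymmetric matrix plus $B_1\Theta B_1^{\rT}$. Every real antisymmetric matrix
of order $n$ has the latter form, so $B_1$ can be chosen to make the sum zero.
\end{proof}

In the examples below, $g$ is a real polynomial without constant term in
\[
  \tau:=1/(s+\kappa).
\]
A shift register driven by $u$ realizes it with $\ker E_0=\{0\}$ and with
$A_0+\kappa I$, $E_0$, $C_0$ independent of $\kappa$. For large $\kappa>0$, the
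network is then stable in the sense that $\cA_z$ is Hurwitz for all $z\in\mU^d$.
The factor $I_2$ will be suppressed.

\section{Moments of linear matrix pencils}\label{sec:pencil}

Let $M(\xi,\eta)=M_0+\xi M_1+\eta M_2$ be a pencil of complex square matrices
with $\det M\not\equiv0$. Choose a finite set $Z\subset\mC$, containing $0$, such
that
\[
  \cC:=\{(\xi,\eta)\in\mC^2:\ \xi\notin Z,\ \eta\det M(\xi,\eta)=0\}
\]
is a finite unbranched covering of $\mC\setminus Z$. The line $\eta=0$ is one of
its sheets. The determinant may be reducible and may have multiple factors. Let
$\overline{\cC}$ be the compact Riemann surface, possibly disconnected, obtained
by filling the punctures of $\cC$. For a point $p=(\xi_p,\eta_p)\in\cC$, a
1-cycle $\gamma$ on $\cC$ with integer coefficients, and $\ell,j\in\mZ$, we
define residues and moments by
\begin{equation}\label{moments}
  \rho_j(p):=\Res_{\eta=\eta_p}\eta^{j-1}M(\xi_p,\eta)^{-1},
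  \qquad
  H_{\ell j}(\gamma):=\frac1{2\pi i}\int_\gamma\xi_p^{\ell-1}\rho_j(p)\,\rd\xi_p.
\end{equation}
We will also use the enlarged pencil
\[
  N:=\begin{bmatrix}M&0\\-I&\eta I\end{bmatrix}=N_0+\xi N_1+\eta N_2
\]
and the matrix
\begin{equation}\label{T}
  T:=\diag(N^{-1}N_2,\,N_2N^{-1})
  =\diag\left(
  \begin{bmatrix}M^{-1}M_2&0\\ \eta^{-1}M^{-1}M_2&\eta^{-1}I\end{bmatrix},
  \begin{bmatrix}M_2M^{-1}&0\\ \eta^{-1}M^{-1}&\eta^{-1}I\end{bmatrix}
  \right).
\end{equation}
Its residue
\[
  \Pi(p)=\diag(\Pi_1(p),\Pi_2(p)):=\Res_{\eta=\eta_p}T(\xi_p,\eta)
\]
is holomorphic on $\cC$ and has $\rho_1M_2$, $M_2\rho_1$ and $\rho_0$ among its
blocks. For fixed $\xi$, the resolvent identity
$T(\eta)-T(\lambda)=(\lambda-\eta)T(\eta)T(\lambda)$ holds. As for Riesz
projections, it implies that the matrices $\Pi(p)$ over a given $\xi$ are
idempotents which annihilate each other. They are nonzero, because the trace of
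$T$ is $2\partial_\eta\ln\det N$. In particular, they are linearly independent.

The next lemma allows all the $\rho_j$ to be recovered from these projections
without any division.

\begin{lem}\label{lem:poly}
Let $S$ be a set of points of $\cC$ over the same $\xi$, and let
$\rho_j^S:=\sum_{p\in S}\rho_j(p)$. Let $M_2^+$ be a constant matrix with
$M_2M_2^+M_2=M_2$. Then
\begin{align*}
  \rho_1^S&=(\rho_1^SM_2)M_2^+(M_2\rho_1^S),\\
  \rho_{j+1}^S&=-\rho_j^S(M_0+\xi M_1)\rho_1^S,&& j\geqslant1,\\
  \rho_{j-1}^S&=\pm\rho_j^SM_2\rho_0^S,&& j\leqslant0,
\end{align*}
where the last sign is negative exactly when $(\xi,0)\in S$.
\end{lem}

\begin{proof}
Put $\epsilon_j:=1$ if $(\xi,0)\in S$ and $j\leqslant0$, and $\epsilon_j:=0$
otherwise. Let $\eta$ run over small circles around the points of $S$, and
$\lambda$ over slightly larger ones. Then
\[
  \rho_j^SM_2\rho_\ell^S
  =\frac1{(2\pi i)^2}\oint\!\!\oint
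  \eta^{j-1}\lambda^{\ell-1}
  \frac{M(\xi,\eta)^{-1}-M(\xi,\lambda)^{-1}}{\lambda-\eta}\,\rd\lambda\,\rd\eta
  =(1-\epsilon_\ell-\epsilon_j)\rho_{j+\ell-1}^S,
\]
where the first term is integrated in $\lambda$ first and the second in $\eta$
first. This gives the first and third identities. For $j\geqslant1$, it also
gives $\rho_{j+1}^S=\rho_{j+1}^SM_2\rho_1^S$. The second identity follows, since
$\eta M^{-1}M_2=I-M^{-1}(M_0+\xi M_1)$ yields
$\rho_{j+1}^SM_2=-\rho_j^S(M_0+\xi M_1)$.
\end{proof}

The following theorem shows that one matrix moment of a cycle controls all its
moments.

\begin{thm}\label{th:pencil}
Suppose an integer 1-cycle $\gamma$ on $\cC$ satisfies
\begin{equation}\label{hyp}
  \int_\gamma\Pi(p)\frac{\rd\xi_p}{\xi_p}=0.
\end{equation}
Then $\gamma$ is homologous to zero in $\overline{\cC}$, and
$H_{\ell j}(\gamma)=0$ for all $\ell,j\in\mZ$.
\end{thm}

\begin{proof}
Within its homology class in $\cC$, we may take $\gamma$ to be an integer
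combination of lifts of the edges of a finite polygonal graph
$\cG\subset\mC\setminus Z$. The components of the complement of $\cG$ in the
Riemann sphere will be called faces. The Cauchy integral
\[
  F(\xi)=\diag(F_1(\xi),F_2(\xi))
  :=\frac1{2\pi i}\int_\gamma\frac{\Pi(p)\,\rd\xi_p}{\xi_p-\xi}
  =\frac{\xi}{2\pi i}\int_\gamma\frac{\Pi(p)}{\xi_p-\xi}\frac{\rd\xi_p}{\xi_p}
\]
is holomorphic on each face. The two expressions agree by (\ref{hyp}), and
$F(0)=F(\infty)=0$.

\emph{Step 1: $F$ commutes with the projections.}
For fixed $\xi$,
\[
  N(\lambda)N(\eta)^{-1}N_2=N_2+(\lambda-\eta)N_2N(\eta)^{-1}N_2
  =N_2N(\eta)^{-1}N(\lambda).
\]
Taking residues in $\eta$ gives
$N(\xi_p,\lambda)\Pi_1(p)=\Pi_2(p)N(\xi_p,\lambda)$ for all $\lambda$. Since
$N(\xi,\lambda)=N(\xi_p,\lambda)-(\xi_p-\xi)N_1$, the second expression for $F$
and (\ref{hyp}) lead to
\[
  N(\xi,\lambda)F_1(\xi)-F_2(\xi)N(\xi,\lambda)
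  =-\frac{\xi}{2\pi i}\int_\gamma(N_1\Pi_1-\Pi_2N_1)\frac{\rd\xi_p}{\xi_p}=0.
\]
The coefficient of $\lambda$ gives $N_2F_1=F_2N_2$. These two relations show that
$F(\xi)$ commutes with $T(\xi,\lambda)$. Hence, for $\xi\notin Z\cup\cG$, it
commutes with every $\Pi(p)$ over $\xi$.

\emph{Step 2: $\exp(2\pi iF)=I$.}
Take a small open disc $\Delta$, centred at a point of $\cG$, whose closure
misses $Z$. Let $p_a(\xi)$ be the sheets of $\cC$ over it. On each sheet, close
up the part of $\gamma$ over $\Delta$ to a cycle $\gamma_a$ by adding arcs over
$\partial\Delta$. The cycle $\gamma-\sum_a\gamma_a$ has no points over $\Delta$,
so the Cauchy formula gives
\begin{equation}\label{jump}
  F(\xi)=F^\circ(\xi)+\sum_a\nu_a(\xi)\Pi(p_a(\xi)),
  \qquad \xi\in\Delta\setminus\cG.
\end{equation}
Here $F^\circ$ is holomorphic in $\Delta$, and $\nu_a(\xi)\in\mZ$ is the winding
number of the projection of $\gamma_a$ about $\xi$. The sum in (\ref{jump}) is
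diagonalizable with integer eigenvalues, and commutes with $F$ by Step~1.
Therefore $\exp(2\pi iF)=\exp(2\pi iF^\circ)$. Thus $\exp(2\pi iF)$ extends
holomorphically to the Riemann sphere, and equals $I$ by the Liouville theorem.

Consequently, $F(\xi)$ is diagonalizable with integer eigenvalues. By continuity,
these are constant on each face. It follows that $F$ vanishes identically on the
faces which contain $0$ or $\infty$.

\emph{Step 3: $\gamma$ bounds.}
We claim that, for $\xi\notin Z\cup\cG$,
\begin{equation}\label{f}
  F(\xi)=\sum_{p:\ \xi_p=\xi}f(p)\Pi(p),
\end{equation}
where $f$ is locally constant and integer-valued. Such coefficients are unique by
linear independence. On the unbounded face, (\ref{f}) holds with $f=0$. If it
holds on an open part of a face $V$, then analytic continuation extends it to the
connected set $V\setminus Z$. If it holds on an open part of a disc $\Delta$ as
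above, then $F^\circ$ is a constant integer combination of the $\Pi(p_a)$ there,
and hence throughout $\Delta$. By (\ref{jump}), it then holds on all of
$\Delta\setminus\cG$. Passing from face to face proves the claim.

This argument also shows that $f(p_a(\xi))-\nu_a(\xi)$ is constant on
$\Delta\setminus\cG$. So the jump of $f$ across a lifted edge, from right to
left, is the multiplicity of that edge in $\gamma$. Moreover, $f$ is constant
near each puncture. Hence $f$ defines a 2-chain on $\overline{\cC}$ with boundary
$\gamma$.

\emph{Step 4: the moments vanish.}
By the description of the jumps,
\begin{equation}\label{faces}
  H_{\ell j}(\gamma)=\frac1{2\pi i}\sum_V\int_{\partial V}
  \xi^{\ell-1}\sum_{p:\ \xi_p=\xi}f(p)\rho_j(p)\,\rd\xi,
\end{equation}
with boundary values taken from inside each face $V$. The faces containing $0$ or
$\infty$ contribute nothing, because $f=0$ over them. Let $V$ be any other face
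and $\nu$ a nonzero value of $f$ over $V$. Let $S$ be the set of points over
$\xi\in V\setminus Z$ at which $f=\nu$. Choose a polynomial $\varphi$ which
equals $1$ at $\nu$ and vanishes at $0$ and at the other values of $f$. Then
\[
  \sum_{p\in S}\Pi(p)=\varphi(F(\xi)).
\]
The right-hand side is holomorphic on all of $V$, including the points of $Z$.
Its blocks $\rho_1^SM_2$, $M_2\rho_1^S$ and $\rho_0^S$ therefore extend
holomorphically to $V$. By Lemma~\ref{lem:poly}, so does every $\rho_j^S$.
Summation over $\nu$ shows that the integrand in (\ref{faces}) is holomorphic on
$V$, and the integral vanishes by the Cauchy theorem.
\end{proof}

\section{Two-dimensional lattice}\label{sec:plane}

Let $d=2$ and $z=(\xi,\eta)$. Grouping the channels by direction gives
\[
  K_z^{-1}=\xi P_1+\xi^{-1}P_2+\eta P_3+\eta^{-1}P_4,
\]
where $P_1,\ldots,P_4$ are complementary coordinate projections. The chain $d=1$
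is included by taking $P_3=P_4=0$. With $\Lambda:=P_1+\xi P_2+P_3+\eta P_4$, the
matrix
\[
  M:=(K_z^{-1}-G(s))\Lambda
\]
is a linear pencil in $\xi,\eta$, with $M_2=P_3-GP_4$ and $R=\Lambda M^{-1}$. The
relations $K_z^{-1}R=I+GR$ and $RK_z^{-1}=I+RG$ give
\begin{equation}\label{affine}
\begin{aligned}
  M^{-1}&=(P_1+P_3)R+(P_2+P_4)(I+GR),\\
  \eta M_2M^{-1}&=P_3+(P_3G-GP_4)R,\\
  \eta M^{-1}M_2&=P_3+P_4+M^{-1}(GP_3-P_4).
\end{aligned}
\end{equation}
For the last line, multiply $\eta RM_2=P_3+\eta P_4+R(GP_3-P_4)$ on the left by
$\Lambda^{-1}$. By (\ref{T}) and (\ref{affine}), $\eta T$ is an affine function
of $R$ whose coefficients are rational in $s$ and do not depend on $z$. Hence the
echo determines $\langle\eta T\rangle$, which is the moment appearing in
(\ref{hyp}). This leads to the main result.

\begin{thm}\label{th:plane}
Let $d\leqslant2$, and let $G$ be any strictly proper rational matrix. Suppose
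the entries of $R_0$ are algebraic over $\mC(s)$, and let $\mathbb F$ be the
field which they generate over $\mC(s)$. Then the entries of every $R_k$ belong
to $\mathbb F$. In particular, if a network on $\mZ$ or $\mZ^2$ is PR and has
nondegenerate links, then all the functions $R_k$ are rational.
\end{thm}

\begin{proof}
Let $q(s,\xi,\eta)$ be the square-free part of the numerator of $\eta\det M$. Let
$Z_s$ consist of $0$ and the zeros in $\xi$ of the leading coefficient and the
discriminant of $q$ with respect to $\eta$. There is a finite set $\Sigma$,
containing the poles of $G$, outside which $Z_s$ consists of a constant number of
distinct points depending locally holomorphically on $s$. The sets
$\mC\setminus Z_s$, and hence their unbranched coverings $\cC_s$, form locally
trivial fibrations over $\mC\setminus\Sigma$.

For large $|s|$, the matrix $M$ is invertible whenever $|\eta|=1$ and
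$1/2\leqslant|\xi|\leqslant2$. Choose $r$ close to $1$ so that the circle
$|\xi|=r$ misses $Z_s$, and consider the cycle
\begin{equation}\label{gamma}
  \gamma_s:=\{p\in\cC_s:\ |\xi_p|=r,\ |\eta_p|<1\},
\end{equation}
oriented by that circle. The residue theorem in $\eta$ gives
\begin{equation}\label{periods}
  H_{\ell j}(\gamma_s)=\langle\xi^\ell\eta^jM^{-1}\rangle,
  \qquad
  \frac1{2\pi i}\int_{\gamma_s}\Pi(p)\frac{\rd\xi_p}{\xi_p}=\langle\eta T\rangle.
\end{equation}
These functions of $s$ are continued analytically along any path in
$\mC\setminus\Sigma$ by transporting the cycle. Since $R=\Lambda M^{-1}$, each
$R_k$ is a finite linear combination of the first of them.

Consider a loop in $\mC\setminus\Sigma$ along which the germ of $R_0$ returns to
itself, and let it carry $\gamma_s$ to $\gamma_s'$. By (\ref{affine}), the germ
of $\langle\eta T\rangle$ also returns to itself. Thus $\gamma_s'-\gamma_s$
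satisfies (\ref{hyp}) for all $s$ near the base point. Theorem~\ref{th:pencil}
gives $H_{\ell j}(\gamma_s')=H_{\ell j}(\gamma_s)$ for all $\ell,j$. Therefore
every $R_k$ is single-valued and holomorphic on the compact Riemann surface of
$\mathbb F$, away from the points over $\Sigma\cup\{\infty\}$.

It remains to exclude essential singularities. The integrands in (\ref{moments})
are rational on the total space of the family $\cC_s$ and have no poles there. We
use the regularity theorem for periods (\cite{N}; \cite[Theorem~II.7.9]{D70}). It
states that, in a smooth and topologically locally trivial algebraic family over
$\mC\setminus\Sigma$, the integral of a regular algebraic form, closed on the
fibres, over a transported cycle has at most power growth in sectors at the
points of $\Sigma\cup\{\infty\}$. Hence the entries of $R_k$ are meromorphic on
the compact surface, and so belong to $\mathbb F$.

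For a PR network with nondegenerate links, $R_0=0$ by Theorem~\ref{th:PR}, and
$\mathbb F=\mC(s)$.
\end{proof}

For such a PR network, (\ref{inv2}) shows that each propagator
$\langle z^k\exp(t\cA_z)\rangle$ is a finite sum of terms $t^j\exp(\lambda t)$
with matrix coefficients. The same holds for the commutators
$[x_k(t),y_0(t)^{\rT}]$. The transfer function from finitely many of the fields
$w_j$ to finitely many of the $x_k$ and $y_k$ has an exact finite-dimensional
state-space realization. The proof does not estimate its order.

For $d=1$, the PR case is elementary. Averaging the blocks of the identity
$K_z^{-1}RK_z^{-1}=K_z^{-1}+G+GRG$ which join opposite directions shows that
$R_0=0$ forces $P_1GP_2=P_2GP_1=0$. The transfer function thus splits into two
one-way parts. Example~\ref{ex:spiral} shows that the plane admits no such
reduction to one-way networks.

A weaker form of directionality does survive in the plane. The exponential waves
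$z^k\exp(st)$ of the network correspond to the points of the dispersion curve
\[
  \mathcal D_s:=\{z\in(\mC\setminus\{0\})^2:\ \det(sI-\cA_z)=0\}.
\]
Their spatial growth is described by $L(z):=\ln|\xi|+i\ln|\eta|$, which does not
vanish on $\mathcal D_s$ for large $|s|$.

\begin{thm}\label{th:wind}
Let $d=2$, and suppose $R_0$ is rational, as it is for a PR network with
nondegenerate links. Then, for all sufficiently large $|s|$, the argument of $L$
has a continuous single-valued branch on the nonsingular part of each irreducible
component of $\mathcal D_s$. Consequently, no such component is invariant under
$(\xi,\eta)\mapsto(\xi^{-1},\eta^{-1})$.
\end{thm}

\begin{proof}
On a component $\xi=\mathrm{const}$, the values of $L$ lie on a line which misses
the origin, so the branch exists. Since
$\det(sI-\cA_z)=\det(sI-A)\det(I-K_zG)$, every other component coincides, up to
finitely many points, with a connected component of $\cC_s$.

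After enlarging $\Sigma$, the surfaces $\overline{\cC}_s$ form a smooth
projective family over $\mC\setminus\Sigma$. As in the preceding proof,
Theorem~\ref{th:pencil} applies to $\gamma_s'-\gamma_s$, now for every loop. The
homology class of $\gamma_s$ in $\overline{\cC}_s$ is therefore invariant under
monodromy, and so is its Poincar\'e dual $\omega_s$. Deligne's theorem of the
fixed part \cite[Corollary~4.1.2]{D71} states that, in a smooth proper family
over a smooth connected algebraic base, the Hodge components of a global flat
cohomology class are flat. The squared Hodge norm
$2i\int\omega_s^{1,0}\wedge\omega_s^{0,1}$ is thus independent of $s$. It is also
the least squared $L^2$ norm of a closed form in the class $\omega_s$.

Put $b:=\frac12\ln|s|$. Since $G=O(1/s)$, the matrix $M$ is invertible for
$|\eta|=1$ and $|\ln|\xi||\leqslant b$ when $|s|$ is large. The part $W$ of
$\overline{\cC}_s$ where $|\eta|<1$ and $|\ln|\xi||\leqslant b$ is therefore a
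branched covering of an annulus, of degree at most $m+1$. Its level cycles
$|\xi|=\mathrm{const}$ are all homologous to $\gamma_s$. Fix a smooth function
$\chi$ increasing from $0$ to $1$, with $\chi'$ compactly supported in $(-1,1)$.
The form $\rd\chi(b^{-1}\ln|\xi|)$ on $W$, extended by zero, represents
$\pm\omega_s$. By conformal invariance, its squared $L^2$ norm is at most
$2\pi(m+1)b^{-1}\int(\chi')^2$. Letting $s\to\infty$ gives $\omega_s=0$.

Hence every loop on $\cC_s$ has intersection number zero with $\gamma_s$. On
$\mathcal D_s$, the cycle (\ref{gamma}) is the preimage under $L$ of the downward
vertical ray from $\ln r$, while $L$ avoids a disc containing $0$ and $\ln r$. Up
to sign, the intersection number is therefore the winding number of $L$ about
$0$. This gives the required branch $\theta$ of the argument, which extends by
continuity to the omitted nonsingular points.

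The last assertion follows by the usual Borsuk--Ulam argument. We have
$L(z^{-1})=-L(z)$. On the connected nonsingular part of an invariant component,
$\theta(z^{-1})-\theta(z)$ would be a constant odd multiple of $\pi$. But this
difference changes sign when $z$ is replaced by $z^{-1}$.
\end{proof}

\section{Examples of planar networks}\label{sec:examples}

In this section, the names $\sE,\sW,\sN,\sS$ of channels indicate their compass
directions. The listed transitions have weight $\tau$ unless stated otherwise,
and all other transitions have weight zero. Lemma~\ref{lem:real} turns each
example into a PR network.

\begin{exa}[The response can have new poles]\label{ex:poles}
Take the transitions $\sE\to\sE$, $\sE\to\sN$, $\sN\to\sW$ and $\sW\to\sW$. There
are no closed walks, so $R_0=0$. However,
\[
  (R_{(0,1)})_{\sW\sE}=\sum_{p\geqslant1}\tau^{2p}=\frac1{(s+\kappa)^2-1}.
\]
This is not a polynomial in $\tau$, and its poles are not eigenvalues of
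$A=-\kappa I$.
\end{exa}

\begin{exa}[The network need not be a cascade]\label{ex:spiral}
Take the channels $\sE,\sW,\sN_1,\sN_2$ and eight southward channels, with the
following transitions:
\begin{itemize}
\item $\sE\to\sE$, $\sN_1\to\sE$, and $\sE\to\sN_1$ with weight $-\tau$;
\item all four transitions within $\{\sW,\sN_2\}$;
\item $\sE\to\sS_1\to\sS_2\to\sS_3\to\sS_4\to\sW$, and $\sS_3\to\sW$ with weight
$-\tau^3$;
\item a copy of the previous item on four new channels, with $\sE$ and $\sW$
interchanged.
\end{itemize}
Let $X:=\xi^{-1}$ and $Y:=\eta^{-1}$ mark the eastward and northward steps, and
put $h:=1-\tau Y$. The total weight of the vertical runs, possibly empty, between
two consecutive horizontal steps is $\tau h$ for $\sE\sE$, and $\tau/h$ for
$\sW\sW$. For either reversal it is $r:=\tau^5Y^{-4}h$.

Call a walk which leaves the column of the origin, up to its first return, an
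excursion. The total weight $\sigma$ of the excursions on a given side satisfies
$\sigma=r+\tau^2\sigma/(1-r\sigma)$. Thus $\sigma\in r\mZ[[\tau,r]]$, and both
$\sigma$ and $\sigma/h$ involve only powers $Y^j$ with $j\leqslant-3$.

A purely vertical walk is monotone and so is not closed. Any closed walk
therefore consists of $p\geqslant1$ excursions and $p+1$ vertical runs in the
column of the origin. Fix its first and last channels and the sides of its
excursions. The total weight of each run is a Laurent polynomial of degree at
most $1$ in $Y$, divided by $h$ if the run can use $\sN_2$. A run of the latter
kind adjoins a $\sW$ end of an excursion, and every excursion has exactly one
such end. The denominators can thus be assigned to distinct excursions. The
product involves only powers $Y^j$ with $j\leqslant p+1-3p<0$. Hence $R_0=0$,
although closed walks exist.

Elimination of the vertical channels gives
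\[
  \det(I-K_zg)=(1-\tau Xh)(h-\tau/X)-hr^2.
\]
This contains $X$, $X^{-1}$, $Y$ and $Y^{-8}$, so the origin is interior to its
Newton polygon. After multiplication by $X$, it is a quadratic in $X$ with
constant term $-\tau$ and discriminant
$h^2((1-\tau)^2-r^2)((1+\tau)^2-r^2)$. For small $\tau\ne0$, the discriminant has
simple zeros with $Y^4\approx\tau^5$, so the determinant is irreducible. For a
cascade of one-way networks, it would instead be a product of factors
$1+O(\tau)$, each with exponents in a half-plane bounded by a line through the
origin.
\end{exa}

\begin{exa}[The rank condition cannot be omitted]\label{ex:rank}
Take the transitions $\sW\to\sW$, $\sW\to\sN$, $\sN\to\sE$, $\sS\to\sE$,
$\sE\to\sN$, $\sE\to\sS$, and $\sW\to\sS$ with weight $-\tau$. The columns $\sN$
and $\sS$ of $g$ coincide. So $g$ has a realization with three states, in which
$E_0u=(u_{\sW},\,u_{\sN}+u_{\sS},\,u_{\sE})^{\rT}$. Every closed walk begins with
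$\sW$ and leaves that channel exactly once. Reflection in the horizontal axis
interchanges $\sN$ and $\sS$ and reverses the sign of its weight. Hence
$E_0R_0=0$, and Lemma~\ref{lem:real} gives a PR network with $\det\Gamma\ne0$.
Nevertheless, $E_0R_{(0,1)}$ has the irrational entry
\[
  (R_{(0,1)})_{\sE\sW}
  =\sum_{p\geqslant1}\tau^{3p-1}
  \big\langle Y^{-1}(Y-Y^{-1})(Y+Y^{-1})^{p-1}\big\rangle
  =\frac{1-\sqrt{1-4\tau^6}}{2\tau^4}.
\]
We do not know whether a planar PR network with $\det\Gamma\ne0$ and
$\ker E\ne\{0\}$ can have a transcendental response.
\end{exa}

\section{Three-dimensional lattice}\label{sec:3d}

In three dimensions, a reflection argument can cancel the entire echo without
merging any inputs. The following theorem shows that the restriction
$d\leqslant2$ in Theorem~\ref{th:plane} is sharp.

\begin{thm}\label{th:3d}
For every $d\geqslant3$, there is a stable PR network on $\mZ^d$ with
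nondegenerate links for which an entry of some $R_k$ is transcendental over
$\mC(s)$.
\end{thm}

\begin{proof}
It suffices to treat $d=3$, since further directions may be left unused. Denote
the directions by $\pm1,\pm2,\pm3$. Take six \emph{free} channels, one in each
direction, and six \emph{strings} of four further channels each. For every axis
$\alpha$, with $\beta<\mu$ the other two axes, there are two strings:
\[
  (+\alpha,+\alpha,-\beta,-\mu)\ \text{ with sign }+,
  \qquad
  (+\beta,+\mu,-\alpha,-\alpha)\ \text{ with sign }-.
\]
There are transitions of weight $\tau$ from each positive free channel to each
positive free channel and to the first channel of each string, between
consecutive channels of a string, and from each negative free channel to each
negative free channel. The last channel of a string leads to each negative free
channel with weight $\pm\tau$, according to the sign of the string.

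A closed walk has both positive and negative steps, so it contains the second and
third channels of some string. Within a string, the positive and negative steps
use different axes. The third step can therefore be compensated only by a
positive free channel, and the second only by a negative one. Hence the walk
begins with a positive free channel and ends with a negative free channel.

Put $X_\alpha:=z_\alpha^{-1}$ and
\[
  \sigma:=X_1+X_2+X_3,
  \qquad
  c:=\sum_{\alpha=1}^3
  \left(\frac{X_\alpha^3}{X_1X_2X_3}-\frac{X_1X_2X_3}{X_\alpha^3}\right).
\]
On $\mU^3$, the entry of $R$ from the free channel $+\alpha$ to the free channel
$-\beta$ is
\begin{equation}\label{entry}
  \frac{\tau^5X_\alpha X_\beta^{-1}\,c}{(1-\tau\sigma)(1-\tau\overline\sigma)}.
\end{equation}
Invert all three variables and, if $\alpha\ne\beta$, also interchange $X_\alpha$
and $X_\beta$. This preserves the measure, the denominator and
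$X_\alpha X_\beta^{-1}$, but changes the sign of $c$. The average of
(\ref{entry}) is therefore zero, and $R_0=0$. Lemma~\ref{lem:real} provides a PR
network with nondegenerate links, which is stable for large $\kappa$.

Now let $\alpha=\beta$ and $k=(2,-1,-1)$. Permutations and inversion of the
variables show that the six signed monomials of $\overline c$ have equal averages
against (\ref{entry}). Also, $c$ is invariant under a common rotation of the
$X_\alpha$, so only equal powers of $\sigma$ and $\overline\sigma$ contribute.
The corresponding entry of $R_k$ is thus $\tau^5\psi(\tau^2)/6$, where
\[
  \psi(\lambda):=\left\langle\frac{|c|^2}{1-\lambda|\sigma|^2}\right\rangle,
  \qquad
  \psi'''(\lambda)=6\left\langle
  \frac{|c|^2|\sigma|^6}{(1-\lambda|\sigma|^2)^4}\right\rangle.
\]
Modulo the common rotation, these are integrals over a two-dimensional torus. On
it, $|\sigma|^2$ attains its maximum $9$ only at $X_1=X_2=X_3$. In the local
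coordinates $X_\alpha=\exp(i\theta_\alpha)$, with
$\theta_1+\theta_2+\theta_3=0$,
\[
  |\sigma|^2=9-3|\theta|^2+O(|\theta|^4),
  \qquad
  c=-27i\,\theta_1\theta_2\theta_3+O(|\theta|^5).
\]
Hence, as $\varepsilon:=1-9\lambda$ decreases to $0$, polar coordinates give
\[
  \psi'''(\lambda)\asymp
  \int_0^1\frac{\varrho^7\,\rd\varrho}{(\varepsilon+\varrho^2)^4}
  \asymp\ln\frac1\varepsilon,
\]
where $\asymp$ means that the ratio lies between two positive constants. By the
Puiseux theorem, a nonzero algebraic function is asymptotic to a constant
multiple of a rational power of $\varepsilon$. This standard test (see \cite{F})
shows that $\psi'''$ is transcendental. So are $\psi$ and the above entry of
$R_k$.
\end{proof}

\end{document}
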